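# Exploitation without Exploration in Nonlinear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a contextual bandit learner can afford not to explore. The greedy algorithm, which always plays the arm with the highest estimated reward, is known to work for linear rewards and diverse contexts. Its regret rate for general reward classes has been open. We determine this rate when all arms share one reward function. For every atomless distribution of distinct arms, one overlap function characterizes the worst-case regret of Bayesian greedy, up to a logarithmic factor for a fixed number of arms. We also introduce RB-Greedy, which attains the same upper bound without a prior, a bonus, or randomization. With $K$ i.i.d. arms and metric entropy $\Delta^{-p}$, the rate is $\widetilde\Theta(T^{1-1/\max\{K,p+2\}})$, so greedy has the minimax exponent exactly when $K\le p+2$. Greedy least squares can be polynomially worse. Finally, we find the exact exponent for Sobolev classes with regular arm densities. Greedy is optimal for Lipschitz rewards in dimension $d$ exactly when $K\le d+3$, and for the ReLU neural tangent kernel exactly when $K\le3$.

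## 1 Introduction

Contextual bandits model repeated choices with partial feedback, as in recommendation, lending, and the ranking of generated text. In each round, $K$ arms arrive with their features. The learner plays one and sees only that arm's reward. It is compared with the best arm of each round.

Standard algorithms explore on purpose, through confidence bonuses or random actions. This is not always possible. Exploration may be unethical, or the choices may be made by users who care only about their own round. The learner is then *greedy*. Greedy learners can fail badly, yet they are among the best performers in large empirical comparisons (Bietti et al., 2021). The accepted explanation is that randomness in the arms supplies the exploration (Kannan et al., 2018; Bastani et al., 2021).

This explanation has been made quantitative for linear and generalized linear rewards. The proofs bound the smallest eigenvalue of a design matrix, and then extrapolate from the played arms to all others. A general reward function permits no such extrapolation. This leaves a basic question:

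> For a general reward class, which arm distributions make exploration unnecessary, and what regret does greedy then achieve?

Our answer starts from one observation. A region in which the estimate is wrong can cause regret when *some* arm falls in it. It must be sampled when *all* arms fall in it. With $K$ i.i.d. arms, a region of mass $u$ is therefore harmful at rate about $u$ and sampled at rate at least $u^K$. Large errors on small regions are thus the main danger, and mean squared error controls them poorly. We build an estimator that controls errors of every size at once. Our contributions are as follows.

1. We propose RB-Greedy and bound its regret by an entropy integral. The bound also holds for Bayesian greedy under every prior. It covers adversarially changing arm distributions, including the smoothed adversary of Kannan et al. (2018).
2. We prove a lower bound for Bayesian greedy that matches, up to a logarithmic factor, for every atomless distribution of distinct arms.
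3. We show that least squares attains the same rate on finite classes, but can be polynomially worse on larger ones.
4. We determine the exponent for Sobolev classes, which include the ReLU neural tangent kernel (NTK) class.

**Table 1.** Worst-case regret of Bayesian greedy with a fixed number $K\ge2$ of i.i.d. arms, ignoring logarithms. The last two rows assume densities on $[0,1]^d$ bounded above and below.

| Reward class | Regret | Minimax optimal exactly when |
|---|---|---|
| $2^m$ functions | $m^{1/K}T^{1-1/K}$ | $K=2$ |
| Entropy $\Delta^{-p}$ | $T^{1-1/\max\{K,\,p+2\}}$ | $K\le p+2$ |
| Lipschitz | $T^{1-\min\{\frac1{d+2},\frac{d+1}{Kd+2}\}}$ | $K\le d+3$ |
| ReLU NTK ball | $T^{1-\min\{\frac{d+1}{4d+2},\frac{2d+1}{2Kd+2}\}}$ | $K\le3$ |

Section 3 defines the problem, Section 4 gives the algorithm, and Section 5 states the results. All proofs are in the appendices.

## 2 Related Work

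For linear rewards, Bastani et al. (2021) analyze greedy under covariate diversity, with an extension to generalized linear models. Kannan et al. (2018) treat adversarial arms with Gaussian perturbations, and Raghavan et al. (2023) study Bayesian greedy under such perturbations. Oh et al. (2021), Ichikawa et al. (2024), and Kim and Oh (2024) cover sparse models and further arm distributions. Without contexts, greedy fails with few arms (Banihashem et al., 2023) but can succeed with many (Bayati et al., 2020).

The closest work on general rewards is by Slivkins et al. (2025). For finite reward structures, they characterize sublinear versus linear regret by an identifiability property of the instance. Their guarantees depend on the instance's gaps. We seek gap-free rates in terms of metric entropy, which can be compared with the minimax rate. Optimal algorithms for general classes explore by randomization (Foster and Rakhlin, 2020) or by bonuses (Xu and Zeevi, 2020).

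Several of our tools have precedents. Choosing a prediction at which weighted bets cancel is defensive forecasting (Vovk et al., 2005). Our multiplicative update has the form used by Cesa-Bianchi et al. (2007), and Vovk (2006) mixes covers of all scales. We add a tolerance to each bet, which removes the usual approximation term that grows with $T$. Our overlap condition plays the role of the transfer exponent of Hanneke and Kpotufe (2019). For Sobolev classes we use the multiscale estimator of Nemirovski (1985). Our lower bound for unrestricted algorithms is a standard hypercube argument, as in Rigollet and Zeevi (2010).

## 3 Problem Definition

Let $\mathcal X$ be a standard Borel space, $\mathcal F$ a known class of measurable functions $\mathcal X\to[0,1]$, and $h\in\mathcal F$ the unknown reward function. Let $K\ge2$ and $T\ge2$. Write $\mathcal H_t$ for everything observed in the first $t$ rounds.

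In round $t$, an adversary chooses a distribution $D_t$ on $\mathcal X^K$ as a function of $\mathcal H_{t-1}$. The learner sees arms $(x_{t,1},\dots,x_{t,K})\sim D_t$ and plays one of them, denoted $x_t$. It receives $r_t\in[0,1]$, whose mean is $h(x_t)$ given $h$, the past, the arms, and the choice. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_i h(x_{t,i})-h(x_t)\Big).$$

A *greedy* algorithm forms an estimate $f_t:\mathcal X\to[0,1]$ from $\mathcal H_{t-1}$. It plays an arm maximizing $f_t$, breaking ties by index. Two versions are standard.

- *Greedy least squares* takes $f_t\in\arg\min_{f\in\mathcal F}\sum_{t'<t}(f(x_{t'})-r_{t'})^2$.
- *Bayesian greedy* takes $f_t(x)=\mathbb E[h(x)\mid\mathcal H_{t-1}]$. Here $h$ is drawn from a known prior on $\mathcal F$, the reward law given $h$ is known, and $R_T$ also averages over $h$. This is how fully informed myopic users behave.

**Complexity.** Let $\epsilon_1\ge\epsilon_2\ge\cdots$ tend to zero. We say $\mathcal F$ has *profile* $(\epsilon_n)$ if, for each $n\geq 1$, some set $\mathcal G_n$ of at most $2^n$ functions $\mathcal X\to[0,1]$ approximates every member of $\mathcal F$ within $\epsilon_n$ in sup norm. The corresponding entropy is

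$$H(\Delta)=\min\{n\ge1:\epsilon_n\le\Delta\}.$$

**Notation.** For $A\subseteq\mathcal X$, let $D^\exists(A)$ be the probability under $D$ that some arm lies in $A$. Let $D^\forall(A)$ be the probability that all arms do. All sets are measurable, and $z_+=\max\{z,0\}$. Tildes on asymptotic notation hide powers of $\log T$.

## 4 Proposed Method: RB-Greedy

Residual-Balancing Greedy (RB-Greedy) has two components.

**(1) Correctors.** Each pair $j=(n,g)$ with $g\in\mathcal G_n$ is a *corrector*. It claims that $h(x)$ lies in $I_j(x)=[g(x)-\epsilon_n,\,g(x)+\epsilon_n]$. Given a tentative estimate $y\in[0,1]$, it predicts the signed residual

$$c_j(x,y)=(\text{the point of }I_j(x)\text{ nearest to }y)-y .$$

Thus it asks for an upward correction, a downward correction, or none.

**(2) Balanced estimate.** Given positive summable weights $w_{t,j}$, we choose the estimate at which the corrections cancel:

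$$f_t(x)=\text{midpoint of }\Big\{y\in[0,1]:\sum_j w_{t,j}\,c_j(x,y)=0\Big\}.\tag{1}$$

The sum is continuous and nonincreasing in $y$. It is nonnegative at $0$ and nonpositive at $1$. The set is therefore a nonempty closed interval.

> **Algorithm 1: RB-Greedy**
>
> Initialize $w_{1,(n,g)}=4^{-n}$. For $t=1,2,\dots$:
>
> 1. Observe the arms and compute each $f_t(x_{t,i})$ by (1).
> 2. Play an arm $x_t$ with the largest estimate, and observe $r_t$.
> 3. With $y_t=f_t(x_t)$, set $w_{t+1,j}=w_{t,j}\big(1+\tfrac12\,c_j(x_t,y_t)(r_t-y_t)\big)$ for every $j$.

**Remark (No hidden exploration).** The estimator is deterministic and uses only the played arms and their rewards. It does not know $K$, $T$, or $D_t$. It also has no preference for high rewards: replacing every $r_t$ and $g$ by $1-r_t$ and $1-g$ replaces $f_t$ by $1-f_t$.

**Remark (Computation).** RB-Greedy enumerates covers, so it is not efficient in general. Section 5.2 gives guarantees for least squares and for any online regression method.

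## 5 Regret Analysis

We replace eigenvalue conditions by a condition that does not involve the reward class.

**Assumption 5.1 (Overlap).** There is a concave nondecreasing $\varphi:[0,\infty)\to[0,1]$ such that $D_t^\exists(A)\le\varphi(D_t^\forall(A))$ for all $t$ and $A$.

We speak of *$(B,\kappa)$-overlap* when $\varphi(z)=\min\{1,Bz^{1/\kappa}\}$ with $B,\kappa\ge1$. Appendix A verifies two examples.

- **I.i.d. arms.** If the arms of a round are i.i.d., possibly conditional on a shared context, then $B=\kappa=K$. Their law is arbitrary and may change in every round. An example is choosing among $K$ responses sampled for one prompt.
- **Smoothed adversary.** Suppose the arms are adversarial points of the Euclidean unit ball plus independent $\mathcal N(0,\sigma^2I)$ noise. For each $\theta\in(0,1)$ we may take $\kappa=K/(1-\theta)$ and $B=Ke^{2/(\theta\sigma^2)}$, in every dimension.

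**Theorem 1.** *Under Assumption 5.1, RB-Greedy for every $h\in\mathcal F$, and Bayesian greedy for every prior on $\mathcal F$, satisfy*

$$R_T\le 10\,T\int_0^{1/5}\varphi\!\left(\frac{24H(\Delta)}{T\Delta^2}\right)d\Delta .$$

**Corollary 2.** *Assume $(B,\kappa)$-overlap and $H(\Delta)\le V\Delta^{-p}$ on $(0,1]$, where $p\ge0$ and $1\le V\le T$. Then both algorithms satisfy*

$$R_T=O_{p,\kappa}\Big(B\,T\,(V/T)^{1/\max\{\kappa,\,p+2\}}\Big),$$

*with an extra factor $\log T$ when $\kappa=p+2$.*

With two i.i.d. arms, this gives $\widetilde O(\sqrt{T\log|\mathcal F|})$ for every finite class. Against a smoothed adversary with fixed $\sigma$, it gives $O(T^{1-1/(p+2)})$ whenever $K<p+2$.

Theorem 1 rests on the following estimation bound.

**Lemma 3.** *Whatever rule selects the played arms, the estimates (1) with the update of Algorithm 1 satisfy, for every $n$,*

$$\mathbb E\sum_{t=1}^T\big(|f_t(x_t)-h(x_t)|-2\epsilon_n\big)_+^2\le 6n .$$

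*Posterior means satisfy the same bound with $4\epsilon_n$ and $24n$ in place of $2\epsilon_n$ and $6n$.*

The right side does not depend on $T$. Errors of order $\Delta$ thus occur $O(H(\Delta)/\Delta^2)$ times in expectation, however complex the class is at finer scales.

### 5.1 Tightness

For a fixed distribution $D$, define its *overlap function*

$$\varphi_D(z)=\sup\{D^\exists(A):D^\forall(A)\le z\},$$

and the complexity term

$$\Lambda_T=T\sup_{0<\Delta\le1/5}\Delta\,\varphi_D\!\left(\frac{H(\Delta)}{T\Delta^2}\right).$$

**Theorem 4.** *Let $D_t=D$ for all $t$. Suppose $D$ has atomless marginals and its first two arms differ almost surely. Fix a profile. Let $R_T^\ast$ be the supremum of the regret of Bayesian greedy over classes with this profile, priors, and reward laws. Then, for absolute constants $c,C>0$,*

$$cK^{-2}\Lambda_T\le R_T^\ast\le C(1+\Lambda_T\log T).$$

*Moreover, $R_T^\ast=o(T)$ if and only if $\varphi_D(z)\to0$ as $z\downarrow0$.*

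The arms may be dependent and differently distributed. For i.i.d. arms we obtain a sharp threshold.

**Corollary 5.** *Fix $K$ and $p>0$. Let the arms be i.i.d. from an atomless law, and let $\epsilon_n=n^{-1/p}$. Then*

$$R_T^\ast=\Theta\big(T^{1-1/\max\{K,\,p+2\}}\big),$$

*up to a factor $\log T$ when $K=p+2$. The minimax regret of unrestricted algorithms, for the worst class with this profile, is $\Theta(T^{1-1/(p+2)})$. For classes of $2^m$ functions with $1\le m\le T/25$, the two rates are $\widetilde\Theta(m^{1/K}T^{1-1/K})$ and $\Theta(\sqrt{mT})$.*

When $K<p+2$, therefore, no exploration scheme improves on myopic users by more than a constant factor in the worst case.

### 5.2 Comparison with Least Squares

Suppose an online regression method satisfies $\mathbb E\sum_t(f_t(x_t)-h(x_t))^2\le V$. By Lemma B.1 and Markov's inequality, playing greedily with it obeys the bound of Corollary 2 with $p=0$. Least squares behaves similarly on finite classes. On larger classes it can lose a polynomial factor.

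**Theorem 6.**

*(a) Let $\mathcal F$ be finite. Suppose $D_t^\exists(A)\le B\,D_{t'}^\forall(A)^{1/\kappa}$ for all $t'<t$ and all $A$. Then greedy least squares obeys the bound of Corollary 2 with $p=0$ and $V=4\ln(|\mathcal F|T)$.*

*(b) Fix $K$ and $p>0$. For all large $T$ there is an instance with $H(\Delta)=O(\Delta^{-p})$, and with i.i.d. arms within each round, on which greedy least squares has regret $\Omega\big(T^{1-\frac{2}{K(p+2)}}\big)$.*

The condition in (a) holds for i.i.d. arms from a fixed law and for the smoothed adversary. The exponent in (b) exceeds that of RB-Greedy for every $K\ge3$ and $p>0$.

### 5.3 Connection to Sobolev Spaces and the Neural Tangent Kernel

Corollary 5 takes the worst class with a given entropy. For smooth classes and regular arm distributions, greedy can tolerate more arms. Let $1\le q\le\infty$ and $s'=s-d/q>0$. Let $\mathcal F$ consist of the continuous $h:[0,1]^d\to[0,1]$ with $h-\frac12$ in a fixed centered ball of the Sobolev space $W^{s,q}$. For $q=\infty$ we mean the Hölder space. Define

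$$\alpha=\min\left\{\frac{s}{2s+d},\ \frac{s'+d}{2s'+Kd}\right\}.$$

**Theorem 7.** *Suppose the arms of each round are independent, with densities in $[1/\lambda,\lambda]$. Then Bayesian greedy has regret $\widetilde O(T^{1-\alpha})$ under every prior. So does greedy with the prior-free estimator of Appendix E.1, for every $h\in\mathcal F$.*

*For uniform arms, some prior gives Bayesian greedy regret $\Omega(T^{1-\alpha})$, while the minimax regret is $\Theta(T^{1-s/(2s+d)})$. The exponents agree if and only if*

$$K\le 3+\frac ds\Big(1-\frac1q\Big).$$

Consider now the NTK of a fully connected ReLU network with zero-initialized biases and fixed depth at least two. Its reproducing kernel Hilbert space on $\mathbb S^d$ is the $L^2$ Sobolev space of order $(d+1)/2$, with an equivalent norm (Bietti and Bach, 2021; Chen and Xu, 2021; see also Haas et al., 2023). Map the cube to the sphere by $x\mapsto(x,1)/\|(x,1)\|_2$. The space then restricts to $W^{(d+1)/2,2}([0,1]^d)$, and Theorem 7 applies.

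**Corollary 8.** *For a ball of this NTK space, $\alpha=\min\{\frac{d+1}{4d+2},\frac{2d+1}{2Kd+2}\}$. In every dimension, Bayesian greedy has the minimax exponent if and only if $K\le3$.*

## 6 Conclusion

We determined the worst-case cost of not exploring for general reward classes. It is governed by how often all arms enter a region, compared with how often some arm does. Richer classes tolerate more arms before this cost exceeds the cost of estimation. Two questions remain open: which classes admit an efficient estimator satisfying Lemma 3, and whether the logarithm at $K=p+2$ is necessary.

## Appendix A. Further Discussion of Overlap

**I.i.d. arms.** If each arm has law $P$, then $D^\exists(A)\le KP(A)=K\,D^\forall(A)^{1/K}$. By Jensen's inequality, Assumption 5.1 is preserved under mixtures. This covers a shared random context.

**Smoothed adversary.** Let $P,P'$ be Gaussians with covariance $\sigma^2I$ and means at distance $a\le2$. Hölder's inequality gives

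$$P(A)\le P'(A)^{1-\theta}\Big(\mathbb E_{P'}\big(\tfrac{dP}{dP'}\big)^{1/\theta}\Big)^{\theta}=P'(A)^{1-\theta}e^{(1/\theta-1)a^2/(2\sigma^2)}\le P'(A)^{1-\theta}e^{2/(\theta\sigma^2)}.$$

In any round $t'$, some arm has a law $P'$ with $P'(A)\le D_{t'}^\forall(A)^{1/K}$. Summing over the arms of any round $t$ proves the claimed overlap, including the form needed in Theorem 6(a).

The exponential dependence on $1/\sigma^2$ is necessary for general classes. Take two arms on the line with means $\pm1$, and let $A=(0,\infty)$. Then $D^\exists(A)\ge1/2$ and $D^\forall(A)\le e^{-1/(2\sigma^2)}$. Theorem 4 gives linear regret for $T\le e^{1/(2\sigma^2)}$.

**Separate reward functions.** If each arm index has its own reward function, the arms occupy disjoint parts of $\mathcal X$ and $\varphi_D(0)=1$. Theorem 4 then rules out any guarantee based on entropy alone.

## Appendix B. Proof of Theorem 1

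### B.1 Bound for Generic Greedy Algorithms

**Lemma B.1.** *For any greedy algorithm, let $N(a)$ be the expected number of rounds with $|f_t(x_t)-h(x_t)|>a$. Under Assumption 5.1,*

$$R_T\le2T\int_0^1\varphi\big(N(a)/T\big)\,da .$$

*Proof.* Since $x_t$ maximizes $f_t$, the regret of round $t$ is at most $2\max_i|f_t(x_{t,i})-h(x_{t,i})|$. Condition on $h$ and $\mathcal H_{t-1}$, and let $A_{t,a}=\{x:|f_t(x)-h(x)|>a\}$. The conditional expected regret is at most

$$2\int_0^1D_t^\exists(A_{t,a})\,da\le2\int_0^1\varphi\big(D_t^\forall(A_{t,a})\big)\,da .$$

If all arms lie in $A_{t,a}$, then so does $x_t$. Hence $\mathbb E\sum_tD_t^\forall(A_{t,a})\le N(a)$. Apply Jensen's inequality to the expectation and to the average over $t$. ∎

### B.2 Estimation Error Bound

*Proof of Lemma 3.* The initial weights sum to at most $\sum_n2^n4^{-n}=1$. Each update factor lies in $[1/2,3/2]$. By (1), the update leaves the total weight unchanged. Thus $0<w_{t,j}\le1$ always.

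Fix $n$, and choose $j=(n,g)$ with $\|g-h\|_\infty\le\epsilon_n$. Write $c_t=c_j(x_t,y_t)$. The interval $I_j(x_t)$ contains $h(x_t)$ and has length $2\epsilon_n$. Therefore

$$c_t\,(h(x_t)-y_t)\ge c_t^2,\qquad |c_t|\ge\big(|h(x_t)-y_t|-2\epsilon_n\big)_+ .$$

Using $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, and $|r_t-y_t|\le1$, we get

$$n\ln4\ \ge\ \mathbb E\ln\frac{w_{T+1,j}}{w_{1,j}}\ \ge\ \mathbb E\sum_t\Big(\tfrac12c_t\,(h(x_t)-y_t)-\tfrac14c_t^2\Big)\ \ge\ \tfrac14\,\mathbb E\sum_tc_t^2 .$$

The first claim follows because $4\ln4<6$.

For the second claim, let $\bar y_t$ be the posterior mean of $h(x_t)$. Let $y_t$ be the estimate (1) computed from the same data. Put $\psi(z)=(|z|-2\epsilon_n)_+^2$, a convex function. Then

$$\big(|\bar y_t-h(x_t)|-4\epsilon_n\big)_+^2\le2\psi(h(x_t)-y_t)+2\psi(\bar y_t-y_t).$$

Given $\mathcal H_{t-1}$, the played arm is independent of $h$. So $\bar y_t=\mathbb E[h(x_t)\mid\mathcal H_{t-1},x_t]$, and Jensen's inequality gives $\mathbb E\psi(\bar y_t-y_t)\le\mathbb E\psi(h(x_t)-y_t)$. Sum over $t$ and average the first claim over the prior. ∎

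### B.3 Main Proof

Apply Lemma 3 with $n=H(\Delta)$. For both algorithms, an error above $5\Delta$ contributes at least $\Delta^2$ to the sum. Hence $N(5\Delta)\le24H(\Delta)/\Delta^2$. Substituting $a=5\Delta$ in Lemma B.1 proves Theorem 1.

For Corollary 2, put $\Delta_0=(V/T)^{1/(p+2)}$. The integral in Theorem 1 is at most

$$\Delta_0+24B\int_{\Delta_0}^1(\Delta_0/\Delta)^{(p+2)/\kappa}\,d\Delta .$$

This is $O(B\Delta_0)$ if $\kappa<p+2$, and $O(B\Delta_0\log T)$ if $\kappa=p+2$. If $\kappa>p+2$, it is $O(B(V/T)^{1/\kappa})$. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 5

All lower bounds use Bernoulli rewards. Bounding KL divergence by $\chi^2$ divergence gives, for $|a|\le\Delta\le1/5$,

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+a)\,\|\,\mathrm{Ber}(\tfrac12-a)\big)\le20\Delta^2.\tag{2}$$

### C.1 Auxiliary Lemmas

**Lemma C.1.** *Let $D$ be as in Theorem 4.*

*(i) $\varphi_D(\theta z)\ge\theta\varphi_D(z)$ for $\theta\in(0,1]$.*

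*(ii) Every set $A'$ has a subset $A$ with $D^\exists(A)-D^\forall(A)\ge D^\exists(A')/5$.*

*Proof.* (i) Fix $A$. For $E\subseteq A$, let $\nu_1(E)$ be the probability that some arm is in $A$ and the first such arm is in $E$. Let $\nu_2(E)$ be the probability that all arms are in $A$ and arm 1 is in $E$. Both measures are atomless. By Lyapunov's convexity theorem, some $E$ has $\nu_i(E)=\theta\nu_i(A)$ for $i=1,2$. Then $D^\exists(E)\ge\theta D^\exists(A)$ and $D^\forall(E)\le\theta D^\forall(A)$.

(ii) Assume $D^\exists(A')>0$. Take a finite partition of $\mathcal X$ so fine that the first two arms share a part with probability at most $D^\exists(A')/5$. Keep each part independently with probability $1/2$, and let $A$ be the kept portion of $A'$.

Suppose some arm lies in $A'$ and the arms occupy at least two parts. With probability at least $1/4$, that arm's part is kept and another arm's part is dropped. So the expectation of $D^\exists(A)-D^\forall(A)$ is at least $\frac14\cdot\frac45D^\exists(A')$. ∎

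**Lemma C.2.** *Let the arms be i.i.d. from $P$. Let $b_1,\dots,b_m:\mathcal X\to[0,1]$ be such that the sets $A_i=\{b_i>0\}$ are disjoint and $P(A_i)\le1/(2Km)$. Let $\Delta\le1/5$ and $20T\Delta^2\le m$. If $h=\frac12+\Delta\sum_iv_ib_i$ with independent uniform signs $v_i$, then every algorithm has*

$$R_T\ge\frac{T\Delta}{8}\sum_i\int b_i\,dP .$$

*Proof.* The expected number of plays in $A_i$ is at most $TKP(A_i)\le T/(2m)$. By (2) and Pinsker's inequality, flipping $v_i$ changes the law of the history by at most $1/2$ in total variation.

Given arm 1, the other arms all avoid $\bigcup_jA_j$ with probability at least $1/2$. Suppose they do and arm 1 lies in $A_i$. Deciding whether to play arm 1 is then a test of $v_i$. It errs with probability at least $1/4$, and an error costs $\Delta b_i(x_{t,1})$. Sum over $i$ and $t$. ∎

### C.2 Proof of Theorem 4

**Upper bound.** Let $\varphi(z)=\min\{1,\inf_{y>0}\varphi_D(y)(1+z/y)\}$. This function is concave and nondecreasing. By Lemma C.1(i), $\varphi\ge\varphi_D$. Taking $y=z$ gives $\varphi(24z)\le25\varphi_D(z)$ for $z>0$. The integrand in Theorem 1 is therefore at most $\min\{1,25\Lambda_T/(T\Delta)\}$. Splitting the integral at $1/T$ gives $R_T^\ast\le10+250\Lambda_T\ln T$.

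**The hard instance.** Fix $\Delta\le1/5$, and set

$$m=H(\Delta),\qquad z=\frac m{T\Delta^2},\qquad\pi=\frac1{8K},\qquad\theta=\frac\pi{800}.$$

By Lemma C.1, there is a set $A$ with

$$D^\forall(A)\le\theta z,\qquad \beta:=D^\exists(A)-D^\forall(A)\ge\theta\varphi_D(z)/10 .$$

Call a round *mixed* if some but not all arms lie in $A$. This has probability $\beta$. Since the marginals are atomless, we can split $A$ into cells $A_1,\dots,A_m$ so that, in a mixed round, the first arm in $A$ is equally likely to lie in each cell.

Let $h=\frac12+\Delta\sum_iv_i\mathbf 1_{A_i}$, with independent signs and $\mathbb P(v_i=1)=\pi$. These $2^m$ functions have the required profile. For $n<m$ we have $\epsilon_n>\Delta$, so the constant $\frac12$ is a cover. For $n\ge m$ the class covers itself.

**Closed cells.** Draw in advance an infinite sequence of rewards for each cell, to be revealed by successive plays. The posterior of $v_i$ depends only on the revealed part of the $i$th sequence. Let $\tau_i\in\{1,2,\dots,\infty\}$ be the first number of rewards after which the posterior probability of $v_i=1$ is at least $1/2$. The pairs $(v_i,\tau_i)$ are i.i.d. and independent of the arms. The posterior is a nonnegative martingale started at $\pi$, so $\mathbb P(\tau_i<\infty)\le2\pi$.

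Call a cell *closed* while it has been played fewer than $\tau_i$ times. Its posterior mean is then below $\frac12$, which is the known value outside $A$. So a closed cell is played only when all arms lie in $A$.

Let $L=\lfloor1/(100\Delta^2)\rfloor$. Call a cell *slow* if $v_i=1$ and $\tau_i>L$. By (2) and Pinsker's inequality,

$$\mathbb P(\tau_i\le L\mid v_i=1)\le\frac{2\pi}{1-\pi}+\sqrt{10L\Delta^2}\le\frac2{15}+\sqrt{0.1}<\frac12 .$$

Thus a cell is slow with probability $\rho\ge\pi/2$.

In expectation, at most $T\theta z=\theta m/\Delta^2$ rounds have all arms in $A$. A slow cell stays closed until it has used more than $1/(100\Delta^2)$ of these rounds. Hence the expected number of slow cells that cease to be closed by time $T$ is at most $100\theta m\le\rho m/4$.

**Regret.** In a mixed round, let $I$ be the cell of the first arm in $A$. Suppose $I$ is slow and closed, and every other cell containing an arm has $\tau_i=\infty$. Then greedy plays outside $A$ and loses $\Delta$.

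The current arms are independent of the past and of all the reward sequences. So this event has probability at least

$$\beta\big(\rho-\rho/4-2\pi K\rho\big)=\beta\rho/2 .$$

Therefore $R_T\ge T\Delta\beta\pi/4\ge cK^{-2}T\Delta\varphi_D(z)$. Take the supremum over $\Delta$.

Finally, if $\varphi_D(0+)>0$, then $\Lambda_T=\Omega(T)$. If $\varphi_D(0+)=0$, then Theorem 1 and dominated convergence give $R_T^\ast=o(T)$. ∎

### C.3 Proof of Corollary 5

The upper bounds for greedy are Corollary 2. For atomless i.i.d. arms, $\varphi_D(z)\ge\min\{1,z^{1/K}\}$. The lower bounds follow from Theorem 4 by taking $\Delta=1/5$ and $\Delta=T^{-1/(p+2)}/5$.

For unrestricted algorithms, apply Lemma C.2 to indicators of sets of mass $1/(2Km)$. Take $\Delta=(20T)^{-1/(p+2)}$ and $m=\lceil\Delta^{-p}\rceil$. In the finite case, take $\Delta=\sqrt{m/(20T)}$.

For the matching upper bound we use Lemma 3 of Foster and Rakhlin (2020). It states that, for any estimates $y\in[0,1]^K$ and $\gamma>0$, there is a distribution over the arms under which

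$$\mathbb E_i\Big[\max_j\mu_j-\mu_i-\tfrac\gamma4(y_i-\mu_i)^2\Big]\le\frac{2K}\gamma\qquad\text{for all }\mu\in[0,1]^K.$$

Sample from this distribution using the estimates (1). By our Lemma 3, their expected total squared error is at most $12n+8T\epsilon_n^2$. Optimizing $\gamma$ gives

$$R_T=O\Big(\sqrt{KT(n+T\epsilon_n^2)}\Big).\tag{3}$$

Take $n=\lceil T^{p/(p+2)}\rceil$, or $n=m$ in the finite case. ∎

## Appendix D. Proof of Theorem 6

**(a)** Fix $f\in\mathcal F$ and put $e=f-h$. Let $Y_t=(f(x_t)-r_t)^2-(h(x_t)-r_t)^2$, and let $\mu_t$ be the law of $x_t$ given $\mathcal H_{t-1}$. Hoeffding's lemma gives

$$\mathbb E[\exp(-Y_t)\mid\mathcal H_{t-1},x_t]\le\exp(-e(x_t)^2/2)\le1-e(x_t)^2/4 .$$

So $\exp\sum_{t'\le t}\big(\frac14\int e^2d\mu_{t'}-Y_{t'}\big)$ is a supermartingale. Apply Ville's inequality and a union bound over $f$. The least squares estimate has $\sum_{t'\le t}Y_{t'}\le0$. Hence, with probability at least $1-1/T$,

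$$\sum_{t'\le t}\int(f_{t+1}-h)^2\,d\mu_{t'}\le V\qquad\text{for all }t.$$

Let $A=\{|f_{t+1}-h|>a\}$. Since $D_{t'}^\forall(A)\le\mu_{t'}(A)$, some $t'\le t$ has $D_{t'}^\forall(A)\le V/(ta^2)$. As in Lemma B.1, the conditional regret of round $t+1$ is then at most

$$2\int_0^1\min\Big\{1,\ B\big(V/(ta^2)\big)^{1/\kappa}\Big\}\,da .$$

Evaluate this as in Appendix B.3 and sum over $t$. The first round and the failure event add at most $2$.

**(b)** Let $m=\lfloor T^{p/(p+2)}\rfloor$, $n=\lfloor T^{2/(p+2)}/2\rfloor$, and $\epsilon=1/(4\sqrt n)$. Take $\mathcal X=\{1,\dots,m\}\cup\{\circ,\star\}$. Let $h(\star)=1$, and $h=\frac12$ elsewhere. The class consists of $h$ and, for $v\in\{\pm1\}^m$, the functions

$$f_v(i)=\tfrac12+\epsilon v_i,\qquad f_v(\circ)=\tfrac12,\qquad f_v(\star)=0 .$$

Two functions cover this class at radius $\epsilon$, and $m=O(\epsilon^{-p})$. So $H(\Delta)=O(\Delta^{-p})$.

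In the first $mn\le T/2$ rounds, present each $i\le m$ as all $K$ arms, $n$ times. Let $S_i$ be the sum of $r_t-\frac12$ over those rounds. The best $f_v$ then has smaller loss than $h$ by

$$G=\sum_i\big(2\epsilon|S_i|-n\epsilon^2\big).$$

By Hölder's inequality, $\mathbb E|S_i|\ge(\mathbb ES_i^2)^{3/2}/(\mathbb ES_i^4)^{1/2}\ge\sqrt{n/12}$. The terms of $G$ are independent, with mean at least $0.08$ and variance at most $1/16$. So $G\ge m/20$ with probability tending to one.

In the remaining rounds, let each arm be $\star$ with probability $u=(m/(40T))^{1/K}$, and $\circ$ otherwise. A play of $\star$ lowers the advantage of $f_v$ by one, and a play of $\circ$ leaves it unchanged. While the advantage is positive, $\star$ is played only when all arms are $\star$.

With probability tending to one, fewer than $m/20$ rounds have all arms equal to $\star$, and $\Omega(Tu)$ rounds contain both kinds of arm. Each of the latter costs $\frac12$. Hence $R_T=\Omega(Tu)$, as claimed. ∎

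## Appendix E. Proof of Theorem 7

In this appendix, constants may depend on $s,q,d,K,\lambda$, and the radius of the ball.

### E.1 The Estimator

We use two facts about polynomials of degree at most $\lceil s\rceil-1$.

First, there is an integer $M$ with the following property. Split any cube $S$ into $M^d$ equal cells $Q$, and give each cell any probability measure $\nu_Q$. Then every such polynomial $g$ satisfies

$$\sup_S|g|\le2\max_Q\Big|\int g\,d\nu_Q\Big|.\tag{4}$$

Indeed, rescale $S$ to the unit cube. By equivalence of norms, $g$ is Lipschitz with constant $C\sup_S|g|$. For large $M$, it varies by at most $\frac12\sup_S|g|$ on a cell where the supremum is attained.

Second, let $e$ be a difference of two members of $\mathcal F$. Partition $[0,1]^d$ into cubes $S$ of side $\delta$. Let $\omega_S$ be the sup-norm distance on $S$ from $e$ to these polynomials. The Sobolev embedding and the Bramble–Hilbert lemma give $\omega_S\le C\delta^{s'}|e|_{W^{s,q}(S)}$ (Birman and Solomjak, 1967; Dupont and Scott, 1980). The $q$th power of the seminorm is superadditive over cubes, so

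$$\max_S\omega_S\le C\delta^{s'},\qquad \delta^d\sum_S\omega_S^q\le C\delta^{sq}\quad(q<\infty).\tag{5}$$

Let $\mathcal Q$ contain all cells of the grids with side $1/(Mk)$, for $k=1,\dots,T$. Put $\ell=\ln(|\mathcal Q|T)=O(\log T)$. Let $n_t(U)$ count the plays in $U$ during the first $t$ rounds, and define

$$J_t(f)=\max_{Q\in\mathcal Q:\ n_t(Q)>0}\ \frac1{\sqrt{n_t(Q)}}\Big|\sum_{t'\le t:\ x_{t'}\in Q}\big(r_{t'}-f(x_{t'})\big)\Big| .$$

The prior-free estimator $f_{t+1}$ minimizes $J_t$ over $\mathcal F$ up to an additive $1$. We set $f_1=\frac12$.

### E.2 Estimation Error Bound

**Lemma E.1.** *Under any selection rule, each of the following holds for all $t\le T$ with probability at least $1-2/T$.*

*(i) $J_t(h)\le\sqrt\ell$.*

*(ii) Every union $U$ of $m\geq1$ cells from one grid has $n_t(U)\ge\frac t2(\operatorname{vol}(U)/\lambda)^K-3m\ell$.*

*Proof.* (i) By the Azuma–Hoeffding inequality, the total noise of the first $n$ plays in $Q$ exceeds $\sqrt{n\ell}$ in absolute value with probability at most $2e^{-2\ell}$. Take a union bound over $Q$ and $n\le T$.

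(ii) Let $Z\le n_t(U)$ count the rounds up to $t$ with all arms in $U$. Put $\mu=t(\operatorname{vol}(U)/\lambda)^K$. Each round is counted with conditional probability at least $\mu/t$, so $\mathbb E\exp(-Z)\le\exp(-\mu/2)$. Hence $\mathbb P(Z<\mu/2-3m\ell)\le(|\mathcal Q|T)^{-3m}$. Sum over $t$, $m$, and the at most $|\mathcal Q|^m$ unions. ∎

**Lemma E.2.** *Suppose (ii) holds and $\ell\le t\le T$. If $f,f'\in\mathcal F$ both have $J_t\le2\sqrt\ell$, then $\|f-f'\|_{L^1}\le C(\ell/t)^\alpha\log T$.*

*Proof.* Put $e=f-f'$ and $\bar t=t/\ell$. The average of $e$ over the plays in a cell $Q$ is at most $4\sqrt{\ell/n_t(Q)}$ in absolute value. Let $S$ be a grid cube whose $M^d$ cells each have at least $L$ plays. Applying (4) to the best polynomial approximation of $e$ gives

$$\sup_S|e|\le3\omega_S+8\sqrt{\ell/L}.\tag{6}$$

Define

$$\delta_0=\bar t^{\,-1/(2s+d)},\quad\Delta_0=\delta_0^{s},\qquad\delta_1=\bar t^{\,-1/(2s'+Kd)},\quad\Delta_1=\delta_1^{s'} .$$

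Then $\Delta_0\le\Delta_1\le1$. All side lengths below lie in $[1/T,1]$. We round them to reciprocals of integers, which affects only constants.

*Largest error.* Take cubes of side $\delta_1$. By (ii), each of their cells has at least $\ell(c\Delta_1^{-2}-3)$ plays. If $\Delta_1$ is below a small constant, (5) and (6) give $\|e\|_\infty\le C\Delta_1$. Otherwise this bound holds because $\|e\|_\infty\le1$.

*Intermediate errors.* For $\vartheta\in[0,1]$, let $\delta=\delta_0^{1-\vartheta}\delta_1^\vartheta$ and $\Delta=\Delta_0^{1-\vartheta}\Delta_1^\vartheta$. Take cubes of side $\delta$ and $L=\ell/\Delta^2$.

Suppose $m$ of their cells have fewer than $L$ plays, with total volume $u=m(\delta/M)^d$. By (ii), $\frac t2(u/\lambda)^K\le4mL$. Hence $u\le C(\bar t\Delta^2\delta^d)^{-1/(K-1)}$, and the cubes containing these cells have volume at most $M^du$.

By (5), the cubes with $\omega_S>\Delta$ have volume at most $C(\delta^s/\Delta)^q$. Applying (6) to all remaining cubes gives

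$$\operatorname{vol}\{|e|>C\Delta\}\le C(\delta^s/\Delta)^q+C(\bar t\Delta^2\delta^d)^{-1/(K-1)} .$$

For $q=\infty$ the first term is absent, since then every cube has $\omega_S\le C\delta^s=C\Delta$.

Both monomials equal $1$ at $\vartheta=0$ and $\delta_1^d$ at $\vartheta=1$. So both equal $\delta_1^{d\vartheta}$, and

$$\Delta\cdot\operatorname{vol}\{|e|>C\Delta\}\le C\Delta_0^{1-\vartheta}(\Delta_1\delta_1^d)^\vartheta\le C\bar t^{\,-\alpha}.$$

Integrating over levels gives $\|e\|_{L^1}\le C\Delta_0+C\bar t^{\,-\alpha}\ln(\Delta_1/\Delta_0)$, which proves the lemma. ∎

### E.3 Lower Bound from One Bump

**Lemma E.3.** *Let the arms be i.i.d. from $P$. Let $b:\mathcal X\to[0,1]$ and $A=\{b>0\}$. Suppose $P(A)\le1/2$, $\Delta\le1/5$, and $90T\Delta^2P(A)^K\le1$. Let $h=\frac12+v\Delta b$, where the sign $v$ is positive with probability $1/4$. Then Bayesian greedy has $R_T\ge\frac{T\Delta}{24}\int b\,dP$.*

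*Proof.* Let $E$ be the event that the posterior probability of $v=1$ reaches $1/2$ by time $T$. Until this happens, Bayesian greedy agrees with the fixed policy that minimizes $b$. So we may compute the probability of $E$ under that policy.

On $E$ the likelihood ratio reaches $3$. Ville's inequality gives $\mathbb P(E\mid v=-1)\le1/3$. The fixed policy plays in $A$ only when all arms lie there. By (2), its two history laws have KL divergence at most $20\Delta^2TP(A)^K\le2/9$. Pinsker's inequality gives $\mathbb P(E\mid v=1)\le2/3$.

Thus each round begins, with probability at least $1/12$, with $v=1$ and the posterior below $1/2$. If also arm 2 is outside $A$, then greedy plays outside $A$ and loses at least $\Delta b(x_{t,1})$. ∎

### E.4 Main Proof

**Upper bounds.** The conditional regret of round $t+1$ is at most $2K\lambda\|f_{t+1}-h\|_{L^1}$. For the prior-free estimator, apply Lemma E.2 to $f_{t+1}$ and $h$ on the events of Lemma E.1.

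For Bayesian greedy, draw $h'$ from the posterior given $\mathcal H_t$, conditionally independently of $h$. Jensen's inequality gives $\mathbb E\|f_{t+1}-h\|_{L^1}\le\mathbb E\|h'-h\|_{L^1}$. The pair $(h',\mathcal H_t)$ has the same law as $(h,\mathcal H_t)$. So $J_t(h')\le\sqrt\ell$ with probability at least $1-2/T$, and Lemma E.2 applies to $h'$ and $h$.

In both cases, the first $\ell$ rounds and the failure events cost $O(\log T)$. Summing over $t$ gives $R_T=O(T^{1-\alpha}\log^2T)$.

**Lower bounds.** Fix a nonzero smooth bump with values in $[0,1]$, supported inside the unit cube. A signed sum of $m$ disjoint copies of side $\delta$ has $W^{s,q}$ norm at most $C(m\delta^d)^{1/q}\delta^{-s}$. This follows by scaling for integer $s$, and by interpolation otherwise. Let $T$ be large and $c$ a small constant.

- Take $1/\delta=\lceil T^{1/(2s+d)}\rceil$, $m=\lfloor\delta^{-d}/(2K)\rfloor$, and $\Delta=c\delta^s$. Lemma C.2 gives regret $\Omega(T^{1-s/(2s+d)})$ for every algorithm.
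- Take one bump with $\delta=T^{-1/(2s'+Kd)}$ and $\Delta=c\delta^{s'}$. Lemma E.3 gives regret $\Omega(T^{1-(s'+d)/(2s'+Kd)})$ for Bayesian greedy.

Together these give $\Omega(T^{1-\alpha})$.

**Minimax rate.** For $sq>d$, the class has sup-norm entropy $O(\Delta^{-d/s})$ (Birman and Solomjak, 1967). So (3) with $n=\lceil T^{d/(2s+d)}\rceil$ matches the first lower bound. Finally, $\frac s{2s+d}\le\frac{s'+d}{2s'+Kd}$ rearranges to $K\le3+\frac ds(1-\frac1q)$. ∎
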